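# Beyond Kernel Entropy: A Sharp Coverage Limit for Concave Finite-Group Exploration in Quotient Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotient-space exploration (Gong et al., 2026) reduces each repair of a metabolic model to a canonical core and rewards diversity among cores. We ask how much coverage such a reward can guarantee. For cores of a fixed size, we count two things in $K$ samples: distinct cores, and separated cores, no two of which differ by a single exchange of edits.

Consider objectives that are concave in the core distribution, ignore reaction names, and equal the expectation of a fixed bonus on $L$ rollouts. We require their maximizers over always-successful policies to reach $\Omega(K^\alpha)$ on each count whenever $K$ such cores exist. We prove that the optimal exponent is
$$\frac{7-\sqrt{17}}4-\Theta(1/L),\qquad\text{where }\frac{7-\sqrt{17}}4=0.719\ldots$$
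The impossibility bound covers every such objective, and the matching objective is explicit. Pairwise objectives stop at $1/2$. The Jaccard kernel of QuotientPO has exponent $0$ once cores have four edits. If every core also has a redundant representation, a concave pairwise objective that sees this redundancy attains exponent $1$. In this setting, invariance to the representation of a core therefore has a polynomial price.

## 1 Introduction

A genome-scale metabolic model (GEM) that contradicts an observed phenotype can often be repaired in many ways. Gong et al. (2026) prune each sampled repair to a *core* and argue that exploration should ignore how a core was written. They prove that this *within-core invariance* holds exactly when the objective depends only on the distribution of cores. Their algorithm, QuotientPO, estimates such an objective from a small group of rollouts. It uses a similarity kernel so that nearly identical cores also count as crowded.

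This design pursues two goals. The policy should find many distinct cores, which is the reported coverage metric. It should also find cores that are more than small variations of one another, which is a purpose of the kernel. The goals are compatible, since mixing the best distribution for each loses only a constant factor. *Can one invariant objective, computed from a bounded rollout group, guarantee both as the sampling budget grows?*

For concave objectives the answer is no, and we find the exact limiting exponent. Informally, a finite-group objective gives a cluster of $n$ near-duplicates a mass that behaves like a power of $n$. Concavity forbids the powers strictly between $0$ and $1/2$. At each scale, the objective must therefore neglect either large clusters or small ones. An objective that switches between the two endpoint powers is asymptotically optimal.

We make three contributions. All concern population optima over successful cores of a fixed size, with the objective fixed before the instance and the budget.

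- **A Limit for All Concave Group Objectives.** If the bonus ignores reaction names, the two coverage exponents cannot both reach $(7-\sqrt{17})/4$ (Theorem 4.1).
- **A Matching Construction.** An explicit objective comes within $O(1/L)$ of this value, and this order of error is optimal (Theorem 4.2, Corollary 4.3).
- **The Price of Invariance.** When redundant representations exist, one bit of within-core information restores linear coverage with $L=2$ (Theorem 4.5). The kernel objective of QuotientPO can instead retain boundedly many of arbitrarily many cores (Proposition 5.1).

| Objective | Distinct exponent | Separated exponent |
|---|---|---|
| Jaccard kernel entropy, cores of size at least 4 | $0$ | $0$ |
| Shannon or exact Rényi entropy of cores | $1$ | $0$ |
| Best balanced concave invariant objective, $L=2$ | $1/2$ | $1$ |
| Best balanced concave invariant objectives, $L\to\infty$ | $0.719\ldots$ | $0.719\ldots$ |
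| Concave, $L=2$, using redundant representations | $1$ | $1$ |

## 2 Background and Related Work

**Group objectives for diverse solutions.** The closest work is Gong et al. (2026). Their Theorem 4.1 characterizes invariance, and their Corollary B.14 shows that uniform allocation maximizes the expected number of distinct successful cores. They give no coverage guarantee for the optimum of their kernel objective. Set-level diversity rewards are also studied by Li et al. (2026) and Ye et al. (2026). Tsui et al. (2026) show that objectives which score proposals separately cannot in general recover all minimal witnesses, and they introduce a group objective in response. Our lower bound concerns group objectives themselves. Expected group bonuses are the unbiasedly estimable functionals of Halmos (1946).

**Similarity-sensitive diversity.** Kernel Rényi entropy is the logarithm of the order-two diversity of Leinster and Cobbold (2012). Maximizing such quantities is known to eliminate some species (Pavoine et al., 2005; Leinster and Meckes, 2016). Proposition 5.1 is a quantitative example of that phenomenon. Our separated count is the #Circles measure of Xie et al. (2023) at one threshold. Mironov and Prokhorenkova (2025) compare diversity measures through axioms and counterexamples. We know of no earlier coverage trade-off for all concave finite-group objectives.

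## 3 Preliminaries and Problem Formulation

**Instances.** Fix $w\ge2$ and an infinite supply of reaction edits. A *core* is a set of $w$ edits. An *instance* is a finite nonempty family $\mathcal M$ of successful cores.

Every instance comes from a GEM with one positive phenotype. For each edit $e$ in use, let a candidate reaction turn the nutrient into a metabolite $X_e$. For each $m\in\mathcal M$, let a non-editable reaction turn $1/w$ units of every $X_e$ with $e\in m$ into one unit of biomass. A repair then grows exactly when it contains a member of $\mathcal M$. Its pruned core is such a member, and every member occurs.

We consider unrestricted policies that always succeed. The task reward is then constant, and exploration alone selects the core distribution $q\in\Delta(\mathcal M)$.

**Coverage.** A family is *separated* if any two of its members share at most $w-2$ edits. Let $\nu(\mathcal M)$ be the largest size of a separated subfamily. For $K$ independent draws from $q$, define

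- $D_K(q)$, the expected number of distinct cores drawn;
- $S_K(q)$, the expected size of a largest separated family among the cores drawn.

**Objectives.** A *group objective of order $L$* is
$$F(q)=\mathbb E_{m_1,\dots,m_L\sim q}\,B(m_1,\dots,m_L),$$
where the draws are independent. The bonus $B$ is any real function that is unchanged when edits are renamed. It does not depend on $\mathcal M$ or $K$. We call $F$ *concave* if it is concave on $\Delta(\mathcal M)$ for every $\mathcal M$.

We say that $F$ *achieves* $(\alpha,\sigma)$ if there is a constant $c_0>0$ such that every maximizer $q$, on every instance, satisfies
$$D_K(q)\ge c_0K^\alpha\quad(1\le K\le|\mathcal M|),\qquad S_K(q)\ge c_0K^\sigma\quad(1\le K\le\nu(\mathcal M)).$$
Let $\alpha_L$ be the supremum of those $\alpha$ for which some concave group objective of order $L$ achieves $(\alpha,\alpha)$.

On $\Delta(\mathcal M)$, each of the three quotient entropies of Gong et al. has the same maximizers as a concave objective of order two. For Shannon and exact Rényi entropy, take $B=-\mathbf 1[m_1=m_2]$. For kernel entropy, take $B=-k(m_1,m_2)$.

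## 4 Methodology

### 4.1 A Coverage Limit for Invariant Exploration

**Concavity forces a trade-off between the two counts.**

**Theorem 4.1 (Coverage trade-off).** *Let $w,L\ge2$. If a concave group objective of order $L$ achieves $(\alpha,\sigma)\in[\frac12,1]\times[0,1]$, then*
$$\frac{L}{L-1}\,\sigma(2\alpha-1)\le4(1-\alpha)(1-\sigma).\tag{1}$$
*In particular, $\sigma\le(4-4\alpha)/(3-2\alpha)$.*

The hard instances consist of disjoint clusters of only two sizes. We add probe clusters to a large background of equal clusters and extract the leading polynomial that measures their cost. This polynomial is convex. It either charges a probe for its total mass, or it depends only on exact repetitions within the probe. The first case limits distinct coverage, and the second limits separated coverage (Appendix A.2).

### 4.2 An Asymptotically Optimal Objective

**Two crowding statistics suffice to match the limit.** A *facet* is a set of $w-1$ edits. For a facet $c$, write
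$$q(c)=\sum_{m\supset c}q_m,\qquad y_c=\Big(\sum_{m\supset c}q_m^2\Big)^{1/2}.$$
Define
$$A(q)=\sum_cq(c)^2,\qquad P_{r,\ell}(q)=A(q)^r+\sum_cy_c^{2\ell}.\tag{2}$$
The first term treats a cluster roughly as one unit. For large $\ell$, the second weights it by roughly the square root of its size.

**Theorem 4.2 (Matching construction).** *Let $w\ge2$, and let $\ell\ge2$ and $2\ell\le r\le4\ell$ be integers. Put $\delta=1/(2\ell-1)$. Then $-P_{r,\ell}$ is a concave group objective of order $2r$ that achieves*
$$\Big(1-\frac\ell r-\delta,\ \ \frac{4\ell}{2\ell+r}-4\delta\Big).$$

The guarantee holds on all instances, including those with overlapping clusters (Appendix A.3). As $\ell$ grows, these pairs approach every point of the curve $\sigma=(4-4\alpha)/(3-2\alpha)$ with $\frac12\le\alpha\le\frac34$. This range contains the balanced point.

**Corollary 4.3 (Optimal common exponent).** *For every $w\ge2$,*
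$$\alpha_L=\frac{7-\sqrt{17}}4-\Theta(1/L),$$
*with absolute implied constants.*

**Pairwise comparisons lose a square root.** Changing the kernel cannot approach this value.

**Proposition 4.4 (Pairwise objectives).** *For every $w\ge2$, we have $\alpha_2=\frac12$. The objective $-A$ achieves $(\frac12,1)$.*

### 4.3 The Price of Within-Core Invariance

**One bit of redundancy removes the limit.** Call a successful repair *reduced* if it equals its core, and *redundant* otherwise. A policy induces a split $q=q^0+q^1$ into its reduced and redundant parts. Write $|\cdot|$ for total mass, and define
$$\widetilde P=\sum_m(q^0_m)^2+A(q^1)+(w+1)\big(|q^0|-|q^1|\big)^2.\tag{3}$$

**Theorem 4.5 (Linear coverage without invariance).** *The objective $-\widetilde P$ is concave in the policy and is the expectation of a fixed bonus on two rollouts. Suppose that every $m\in\mathcal M$ is the core of some redundant repair. Then every maximizer among always-successful policies satisfies*
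$$D_K(q)\ge K/8\quad(K\le|\mathcal M|),\qquad S_K(q)\ge K/(4w)\quad(K\le\nu(\mathcal M)).$$

The hypothesis holds whenever some candidate reaction can never carry flux. Adding such a reaction does not change $\mathcal M$, so Theorem 4.1 applies to these GEMs too. The redundancy bit acts like the latent label in skill discovery (Eysenbach et al., 2019): it tells the bonus which goal a rollout serves. Canonicalization erases that label.

## 5 Case Study

QuotientPO uses the kernel $k(m,m')=\exp(-(1-J(m,m'))/h)$, where $J$ is Jaccard similarity. Its population exploration term is $H_{2,k}(q)=-\log\mathbb E\,k(m,m')$.

**Proposition 5.1 (Collapse of the kernel optimum).** *In each case below, there are instances with arbitrarily many cores on which every maximizer of $H_{2,k}$ is supported on at most $C$ cores.*

1. *For any $w\ge4$ and $h>0$, some constant $C=C(w,h)$ suffices.*
2. *For any $h>0$ and all sufficiently large $w$, $C=3$ suffices.*
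3. *For $w=10$ and the default bandwidth $h=1/4$, $C=8$ suffices.*

*In cases 1 and 2, $\nu(\mathcal M)$ is also arbitrarily large. On the GEMs of Section 3, the same conclusions hold for success probability plus $\beta H_{2,k}$, maximized over all policies, whenever $0<\beta\le1/4$.*

The default weight is $\beta=0.02$. The discarded cores have probability exactly zero, so no sampling budget recovers them.

## 6 Conclusion

For fixed concave group objectives that ignore reaction names, within-core invariance caps the common exponent of distinct and separated coverage at $(7-\sqrt{17})/4$. Higher-order statistics approach this cap, which improves on every concave pairwise kernel. When redundant repairs are available, letting the bonus see one bit of the raw repair removes the cap.

## Appendix A Theoretical Details

### A.1 Coverage Estimates

**Notation and setup.** Each core has $w$ facets, so $\sum_cq(c)=w$. Two distinct cores share at most one facet. A family is separated exactly when no two of its members share a facet. We extend $A$ to all nonnegative vectors by the formula in (2).

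**Lemma A.1 (Coverage from facet statistics).** *For every distribution $q$ and every nonzero vector $f$ with $0\le f\le q$,*
$$D_K(q)\ge\frac12\sum_m\min\{1,Kq_m\}\ge\frac1{8w}\sum_{c:\,q(c)>0}\min\Big\{Kq(c),\frac{q(c)^2}{y_c^2}\Big\},\tag{4}$$
$$S_K(q)\ge\frac12\min\Big\{K|f|,\frac{|f|^2}{A(f)}\Big\}.\tag{5}$$

*Proof.* The first inequality follows from $1-(1-x)^K\ge\frac12\min\{1,Kx\}$.

For the second, fix a facet $c$ and consider $\sum_{m\supset c}\min\{1,Kq_m\}$. If cores with $q_m\le1/K$ carry at least half of $q(c)$, this sum is at least $Kq(c)/2$. Otherwise, Cauchy–Schwarz shows that at least $q(c)^2/(4y_c^2)$ cores containing $c$ have $q_m>1/K$. Summing over facets counts each core $w$ times, which gives (4).

For (5) we use the deletion method (Alon and Spencer, 2016). Keep a drawn core $m$ with probability $xf_m/q_m$, where $0<x\le1$. In expectation, $xK|f|$ draws are kept and at most $x^2K^2A(f)/2$ pairs of kept draws share a facet. Deleting one draw from each such pair leaves a separated family. Take $x=\min\{1,|f|/(KA(f))\}$. ∎

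### A.2 Theory of the Coverage Limit

**Notation and setup.** Let $F$ satisfy the hypotheses of Theorem 4.1, and put $P=-F$. A *cluster* is a family of cores with a common facet. Every instance in this subsection is a union of clusters that use pairwise disjoint sets of edits.

By convexity, averaging a minimizer of $P$ over renamings that preserve the instance gives another minimizer. In particular, the uniform distribution is a minimizer when all clusters have the same size.

For an integer partition $\lambda=(\lambda_1,\lambda_2,\dots)$, with sum $|\lambda|$ and $\#\lambda$ parts, put
$$p_\lambda(q)=\sum_{\text{clusters }\mathcal C}\ \prod_i\ \sum_{m\in\mathcal C}q_m^{\lambda_i}.$$

**Lemma A.2 (Moment representation).** *On these instances, $P$ is a fixed polynomial in the $p_\lambda$ with $2\le|\lambda|\le L$. In each monomial, the values $|\lambda|$ sum to at most $L$.*

*Proof.* A group of draws determines two nested set partitions $\Pi\preceq\Pi'$ of $\{1,\dots,L\}$. They record which draws are equal and which lie in the same cluster. This pair determines the group up to renaming, so it determines $B$.

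Fix such a pair. Consider the event that draws are equal within each block of $\Pi$ and share a cluster within each block of $\Pi'$, with further coincidences allowed. By independence, its probability is a product with one factor $p_\lambda$ for each block of $\Pi'$. Möbius inversion on the finite poset of pairs expresses each exact pattern probability as a fixed linear combination of these products. Finally, $p_{(1)}=1$. ∎

**Background and probes.** Start with the uniform distribution on $s$ clusters of size $n$, and put $u=1/s$ and $v=1/n$. Add $t$ identically weighted *probe* clusters. Define $z_1,\dots,z_L$ by writing the power sums of one probe as
$$\sum_{m\in\text{probe}}q_m^d=u^dv^{d-1}z_d.$$
Scale the background by $1-tuz_1$, so that the total mass remains one. Then
$$p_\lambda=u^{|\lambda|-1}v^{|\lambda|-\#\lambda}\Big[(1-tuz_1)^{|\lambda|}+tu\prod_iz_{\lambda_i}\Big].\tag{6}$$

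Substitute (6) into the polynomial of Lemma A.2 and subtract its value at $z=0$. The result is a polynomial $G(u,v,t,z)$, equal to the change in $P$ caused by the probes. Give $z_d$ weight $d$, and give the other variables weight zero. Then:

- $G$ vanishes at $t=0$ and at $z=0$, and its monomials have weight at most $L$.
- Its part of weight one is $t\Lambda(u,v)z_1$ for a polynomial $\Lambda$, because every product $\prod_iz_{\lambda_i}$ in (6) has weight at least two.

The polynomial $G(u,v,1,z)$ is nonzero. Otherwise, moving all mass to a one-core probe would leave $P$ unchanged. By renaming, a point mass would then minimize $P$ on every background instance. This contradicts $\alpha>0$.

Fix an irrational $\gamma>0$, take $n=\lceil s^\gamma\rceil$, and let $s\to\infty$. Write
$$G(u,v,1,z)=\sum_{a,b}u^av^bR_{a,b}(z).$$
From now on, $(a,b)$ denotes the pair that minimizes $a+\gamma b$ among those with $R_{a,b}\ne0$. It is unique because $\gamma$ is irrational. Therefore
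$$\frac{G(u,v,1,z)}{u^av^b}\to R_{a,b}(z)\quad\text{coefficientwise},\qquad\Lambda(u,v)=O(u^av^b).\tag{7}$$

Write $R_{a,b}=\Lambda_0z_1+R$, where all monomials of $R$ have weight at least two. For a nonnegative step function $\phi$ of bounded support on the real line, define
$$R[\phi]=R\Big(\int\phi,\int\phi^2,\dots,\int\phi^L\Big).$$

**Lemma A.3 (Convex limit).** *The polynomial $R$ is nonzero. The functional $R[\phi]$ is convex and nonnegative.*

*Proof.* Any two step functions are constant on a common finite list of disjoint bounded intervals $I_i$ and vanish elsewhere. Represent the values $(\phi_i)$ by a probe with $\lceil n|I_i|\rceil$ cores of mass $uv\phi_i$ for each $i$. For large $s$, this defines a probability distribution that depends affinely on $(\phi_i)$, and $z_d\to\int\phi^d$. Convexity of $P$ passes to the limit in (7). Subtracting the linear term $\Lambda_0\int\phi$ preserves convexity.

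Since $R[0]=0$, convexity gives $R[\phi]\ge R[\xi\phi]/\xi$ for $0<\xi\le1$. The right side tends to zero with $\xi$, so $R[\phi]\ge0$.

Suppose that $R=0$. Then $\Lambda_0\ne0$. Take one uniform probe of size $n$ and mass $u\xi$, so that $z_d=\xi^d$. All $s+1$ clusters have the same size, so $G$ is minimized at $\xi=s/(s+1)$. By (7), $\Lambda_0\le\Lambda_0\xi$ for every $\xi\ge0$. This forces $\Lambda_0=0$, a contradiction. ∎

Define
$$T(\xi,\omega)=R(\xi,\xi^2\omega,\dots,\xi^L\omega^{L-1}).$$
For $\xi\ge0$ and $\omega>0$, this is $R[\phi]$ for a function of height $\xi\omega$ on an interval of length $1/\omega$.

**Lemma A.4 (Square-root gap).** *The polynomial $T$ contains a monomial $\xi^j\omega^i$ with $2\le j\le L$ and either $i=0$ or $i\ge j/2$.*

*Proof.* The moment vectors of step functions contain an open subset of $\mathbb R^L$. Indeed, take heights $1,\dots,L$ and vary the interval lengths. The resulting linear map is an invertible Vandermonde map. Hence a polynomial that vanishes on all these moment vectors is zero.

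Every step function is a convex combination of multiples of interval indicators. If $T$ were zero, Lemma A.3 would give $0\le R[\phi]\le0$ for every $\phi$, and hence $R=0$. So $T\ne0$.

Suppose that $T$ has no monomial with $i=0$, that is, $T(\xi,0)\equiv0$. Let $\phi$ have moment vector $z$, and fix $x\ge0$ and $0<\varepsilon<1$. Let $\chi$ have height $x\omega/\varepsilon$ on an interval of length $1/\omega$ disjoint from the support of $\phi$. Then
$$0\le R[(1-\varepsilon)\phi+\varepsilon\chi]\le(1-\varepsilon)R[\phi]+\varepsilon T(x/\varepsilon,\omega).$$
Letting first $\omega\to0$ and then $\varepsilon\to0$ gives
$$0\le R(z_1+x,z_2,\dots,z_L)\le R(z).$$

A polynomial in $x$ that is bounded on $[0,\infty)$ is constant. Thus $\partial R/\partial z_1$ vanishes on all moment vectors, and so vanishes identically. Every monomial of $R$ is therefore a product of variables $z_d$ with $d\ge2$. Each contributes $\xi^d\omega^{d-1}$ to $T$, and $d-1\ge d/2$. ∎

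Fix such a pair $(j,i)$. It depends only on $F$ and $\gamma$. Choose $\tau,\eta>0$ so that $1,\gamma,\tau,\eta$ are linearly independent over $\mathbb Q$. Such choices are dense. Let $\mathcal M_s$ consist of the background and $t=\lceil s^\tau\rceil$ probes of size $n'=\lceil s^\eta\rceil$. Put $\omega=n/n'$.

**Lemma A.5 (Mass of a probe).** *As $s\to\infty$, some minimizer of $P$ on $\mathcal M_s$ gives each probe mass $O(u\,\omega^{-i/(j-1)})$.*

*Proof.* By symmetry, some minimizer is uniform on the background and uniform on the union of the probes. If each probe has mass $u\xi$, then $z_d=\xi^d\omega^{d-1}$. The optimal value $\xi_*$ therefore minimizes
$$g(\xi)=G\big(u,v,t,(\xi^d\omega^{d-1})_d\big)=\sum_{d=1}^Lg_d(u,v,t,\omega)\,\xi^d$$
on $[0,s/t]$, where $g$ is convex. We may assume that $\xi_*>0$.

On $[0,\xi_*]$ we have $g'(0)\le g'\le0$. Also $g'(0)=t\Lambda=O(tu^av^b)$ by (7). The coefficients of a polynomial of degree below $L$ are bounded by a constant times its supremum on $[0,1]$. Applying this to $x\mapsto g'(x\xi_*)$ gives
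$$|g_j|\,\xi_*^{j-1}=O(tu^av^b).\tag{8}$$

The coefficient of $u^av^b\omega^i$ in $g_j$ is a polynomial in $t$. It vanishes at $t=0$, and it is nonzero at $t=1$ by the choice of $(j,i)$. So $g_j$ contains a monomial $t^eu^av^b\omega^i$ with $e\ge1$.

By rational independence, distinct monomials in $u,v,t,\omega$ are asymptotic to distinct powers of $s$. Hence $|g_j|$ has the order of its largest monomial, and $|g_j|=\Omega(tu^av^b\omega^i)$. Substituting into (8) proves the lemma. ∎

*Proof of Theorem 4.1.* Inequality (1) is trivial for $\alpha=\frac12$, so assume $\alpha>\frac12$. Choose an irrational $\gamma>0$ with $(1+\gamma)/(2+\gamma)<\alpha$. We evaluate the minimizer of Lemma A.5.

Suppose first that $i=0$. Take $K=n'\le|\mathcal M_s|$. The background has $sn$ cores, and the expected number of draws in the probes is $O(Ktu)$. Thus
$$D_K=O(s^{1+\gamma}+s^{\eta+\tau-1}),$$
so $\alpha\eta\le\max\{1+\gamma,\eta+\tau-1\}$. Letting $(\tau,\eta)\to(0,2+\gamma)$ gives $\alpha\le(1+\gamma)/(2+\gamma)$, a contradiction.

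Hence $i\ge j/2$, and so $i/(j-1)\ge\zeta:=L/(2L-2)$. Take $\eta<\gamma$, so that $\omega\ge1$, and take $K=t\le\nu(\mathcal M_s)$. A separated family has at most $s$ cores in the background. Therefore
$$S_K=O(s+t^2u\omega^{-\zeta})=O\big(s+s^{2\tau-1-\zeta(\gamma-\eta)}\big).$$
Letting $(\tau,\eta)\to(1+\zeta\gamma/2,\,0)$ gives $\sigma(1+\zeta\gamma/2)\le1$, or $\sigma\zeta\gamma\le2(1-\sigma)$.

If $\alpha<1$, let $\gamma$ increase to $(2\alpha-1)/(1-\alpha)$ to obtain (1). If $\alpha=1$, let $\gamma\to\infty$ to obtain $\sigma=0$, which again gives (1). ∎

### A.3 Analysis of the Matching Objective

**Notation and setup.** Write $P=P_{r,\ell}$. The symbols $\gtrsim$ and $\lesssim$ hide constants that depend only on $w,r,\ell$.

The function $P$ is convex because it is a sum of powers of seminorms, with exponents at least one. To write it as a group expectation, split $2r$ draws into $r$ pairs. The expected number of facets common to one pair is $A$, so the product of these numbers has expectation $A^r$. For the second term, multiply the number of facets common to the first $2\ell$ draws by the indicator that each of the first $\ell$ pairs consists of equal cores. This has expectation $\sum_cy_c^{2\ell}$.

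Let $q$ minimize $P$ on an arbitrary instance $\mathcal M$. The first-order conditions say that, for all $m\in\mathcal M$,
$$\partial_mP=\sum_{c\subset m}\Big(2rA^{r-1}q(c)+2\ell\,q_my_c^{2\ell-2}\Big)\ge\psi,\tag{9}$$
with equality when $q_m>0$. Averaging under $q$ gives
$$\psi=2rA^r+2\ell\sum_cy_c^{2\ell}\in[2\ell P,\,2rP].$$

**Lemma A.6 (Large clusters have small atoms).** *If a facet $c$ lies in at least $n$ cores of $\mathcal M$, then $q_m\le w/n$ for all $m\supset c$. Hence $y_c^2\le wq(c)/n$. The same holds for minimizers of $A$.*

*Proof.* No two cores containing $c$ share another facet, and all facet masses sum to $w$. So for one of these cores, $m_0$, every other facet $c'$ satisfies
$$q_{m_0}\le y_{c'}\le q(c')\le w/n.$$
Suppose that some $m\supset c$ has $q_m>w/n$. Every other facet $c''$ of $m$ then satisfies $q(c'')\ge y_{c''}\ge q_m>w/n$. Comparing terms gives $\partial_mP>\partial_{m_0}P$, which contradicts (9). The comparison for $A$ is the same. ∎

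*Proof of Theorem 4.2.* Put $\theta=r/(2\ell)\in[1,2]$. Define $Z$ and $Y=Z^\theta$ by
$$P(q)=Z^{-r}=Y^{-2\ell}.$$
Then $Z\gtrsim1$, $A\le1/Z$, and $q_m\le y_c\le1/Y$ whenever $c\subset m$. Set
$$\mu=P/A^{r-1}\ge1/Z,\qquad\rho_c=P/y_c^{2\ell-2}\quad(y_c>0).$$
The equality case of (9) gives
$$q(c)\le\mu,\qquad q_m\le4\rho_c\quad(m\supset c).\tag{10}$$

For every $m\in\mathcal M$, one of the $2w$ terms in (9) is at least $\psi/(2w)$. Accordingly, assign to $m$ a facet $c\subset m$ and one of two types.

- **Type I:** $q(c)\gtrsim\mu$. In this case $\mu\lesssim1$, so $A\gtrsim Z^{-r/(r-1)}\gtrsim Z^{-1-\delta}$.
- **Type II:** $y_c>0$ and $q_m\gtrsim\rho_c$. In this case $y_c\ge q_m$ gives $y_c\gtrsim Y^{-1-\delta}$.

*Separated coverage.* Let $K\le\nu(\mathcal M)$. We show that $S_K\gtrsim K^{2/(1+\theta)-4\delta}$.

By (5) with $f=q$, we have $S_K\gtrsim\min\{K,Z\}$. We may thus assume $Z\le K^{2/(1+\theta)}$. Choose $K$ separated cores. Their assigned facets are distinct.

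If at least half have type I, then $w\gtrsim K\mu\ge K/Z$. So $Z\gtrsim K$ and $S_K\gtrsim K$.

Otherwise, the type II facets give
$$C:=\sum_mq_m^2=\frac1w\sum_cy_c^2\gtrsim KY^{-2-2\delta}.$$
Take $f_m=Yq_m^2\le q_m$. Then $|f|=YC$ and $A(f)=Y^2\sum_cy_c^4\le wC$. By (5),
$$S_K\gtrsim\min\{KYC,\,Y^2C\}\gtrsim\min\{K^2/Y,\,K\}\,Y^{-2\delta}.$$
Since $Y\le K^{2\theta/(1+\theta)}\le K^2$, the claim follows.

*Distinct coverage.* Let $K\le|\mathcal M|$. We show that $D_K\gtrsim K^{1-1/(2\theta)-\delta}$. Note that $1-1/(2\theta)\le3/4$.

Since $y_c^2\le q(c)/Y$, inequality (4) gives $D_K\gtrsim\min\{K,Y\}$. We may thus assume $Y\le K^{3/4}$. Choose any $K$ cores and keep those of a most frequent type. Let $n_c$ be the number of kept cores assigned to $c$. Then $n_c\le K$ and $\sum_cn_c\ge K/2$.

Suppose the type is II, and let $n_c>0$. The assigned cores give $n_c\rho_c^2\lesssim y_c^2$, while (10) gives $y_c^2\le4\rho_cq(c)$. Hence $q(c)\gtrsim y_c\sqrt{n_c}$. Using (4) and $\sqrt{n_c}\ge n_c/\sqrt K$,
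$$D_K\gtrsim\sum_{c:\,n_c>0}\min\{Ky_c\sqrt{n_c},\,n_c\}\gtrsim K\min\{\sqrt K\,Y^{-1-\delta},\,1\}\ge K^{3/4-\delta}.$$

Suppose the type is I. Lemma A.6 and (4) give
$$D_K\gtrsim\sum_cn_cq(c)\gtrsim K\mu\ge K/Z.\tag{11}$$
Applying (4) to all facets, with $q(c)\le\mu$ and $y_c\le1/Y$, also gives
$$D_K\gtrsim A\min\{K/\mu,\,Y^2\}.\tag{12}$$

If the minimum is $K/\mu$, take the geometric mean of the bounds $K\mu$ and $AK/\mu$. Since $Z\le K^{1/\theta}$, this gives
$$D_K\gtrsim K\sqrt A\gtrsim KZ^{-(1+\delta)/2}\ge K^{1-1/(2\theta)-\delta}.$$

If the minimum is $Y^2$, then (12) gives $D_K\gtrsim Z^{2\theta-1-\delta}$. This proves the claim when $Z\ge K^{1/(2\theta)}$. For smaller $Z$, the claim follows from (11). ∎

*Proof of Corollary 4.3.* Put $\alpha^\star=(7-\sqrt{17})/4$. If $(\alpha,\alpha)$ is achieved with $0.6\le\alpha\le1$, then (1) gives
$$2(\alpha^\star-\alpha)\Big(\frac{7+\sqrt{17}}4-\alpha\Big)=2\alpha^2-7\alpha+4\ge\frac{\alpha(2\alpha-1)}{L-1}\ge\frac{0.12}L.$$
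Hence $\alpha_L\le\alpha^\star-0.02/L$.

Conversely, take $r=\lfloor L/2\rfloor$, and let $\ell$ be an integer nearest to $(1-\alpha^\star)r$. Since $\frac14<1-\alpha^\star<\frac12$, Theorem 4.2 applies for large $L$. If $L$ is odd, the bonus ignores one draw. Both exponents equal $\alpha^\star+O(1/L)$, because $(4-4\alpha^\star)/(3-2\alpha^\star)=\alpha^\star$. ∎

### A.4 Pairwise Objectives With and Without Invariance

*Proof of Proposition 4.4.* For $L=2$, Lemma A.2 gives $P=\text{const}+a\,p_{(1,1)}+b\,p_{(2)}$ on disjoint clusters, for some real $a,b$. Convexity within a cluster gives $b\ge0$. Convexity between two arbitrarily large uniform clusters gives $a\ge0$. If $a=b=0$, point masses are optimal. Otherwise, an optimum is uniform within clusters and gives a cluster of size $n$ mass proportional to $1/(a+b/n)$.

- If $a=0$, take one cluster of size $K^2$ and $K$ singleton clusters. Then $S_K\le2$.
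- If $a>0$, take one cluster of size $K$ and $\lceil\sqrt K\rceil$ singleton clusters. Then $D_K=O(\sqrt K)$.

Thus $\alpha_2\le\frac12$. The first case also shows that the uniform distribution has separated exponent $0$.

Now let $q$ minimize $A$ on any instance. Comparison with the uniform distribution on a largest separated family gives $A\le w/\nu(\mathcal M)$. By (5), $S_K\gtrsim K$ for $K\le\nu(\mathcal M)$.

The first-order conditions give every core a facet with $q(c)\ge A/w$. For $K\le|\mathcal M|$, the argument for (11) then yields $D_K\gtrsim KA$. Also $D_K\ge S_K\gtrsim\min\{K,1/A\}$ by (5). Together these give $D_K\gtrsim\sqrt K$. ∎

*Proof of Theorem 4.5.* Expression (3) is a sum of squares of linear functions of the policy. It is therefore convex and is an expectation over two rollouts. The corresponding bonus uses only the overlap of the two cores and their two redundancy bits.

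A policy with $|q^0|=|q^1|=\frac12$ exists and has $\widetilde P\le(w+1)/4$. Every minimizer therefore has $(|q^0|-|q^1|)^2\le\frac14$, so both masses are at least $\frac14$.

Given these masses, the two parts can be chosen independently. Hence $q^0$ is uniform on $\mathcal M$, and $A(q^1)\le w|q^1|^2/\nu(\mathcal M)$. The first inequality in (4) gives $D_K\ge K/8$. Inequality (5) with $f=q^1$ gives
$$S_K\ge\tfrac12\min\{K/4,\,\nu(\mathcal M)/w\}\ge K/(4w).\qquad∎$$

### A.5 Collapse of the Jaccard Kernel

*Proof of Proposition 5.1.* Two cores with $|m\setminus m'|=j$ have kernel value
$$k_j=\exp\Big(-\frac{2j}{(w+j)h}\Big).$$
Take a set $X$ of $w-d$ edits with disjoint subsets $X_1,\dots,X_t$, each of size $g$. The instance has two kinds of cores, where a *private* edit belongs to one core only.

- Arbitrarily many *inner* cores each consist of $X$ and $d$ private edits.
- For each $i$, there are $s$ *outer* cores, each consisting of $X\setminus X_i$ and $g+d$ private edits.

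Let $q$ be uniform on the $ts$ outer cores. The average similarity to $q$ is $k_{g+d}$ at every inner core. At every outer core it is
$$V=\frac{1+(s-1)k_{g+d}+(t-1)s\,k_{2g+d}}{ts}.$$
We have $V<k_{g+d}$ exactly when
$$1-k_{g+d}<(t-1)s\,(k_{g+d}-k_{2g+d}).\tag{13}$$

The kernel is positive semidefinite (Gong et al., 2026, Proposition B.8). Expanding around $q$ therefore shows that every $q'\in\Delta(\mathcal M)$ satisfies
$$\mathbb E_{m,m'\sim q'}k(m,m')\ge V+2(k_{g+d}-V)\,q'(\text{inner cores}).$$
Under (13), every maximizer of $H_{2,k}$ thus avoids all inner cores. It remains to choose the parameters.

1. Take $d=2$, $g=1$, $t=2$ and $s$ large. Then (13) holds because $k_3>k_4$.
2. Take $d=2$, $g=3$, $t=3$ and $s=1$. Since $k_j=1-2j/(wh)+O(w^{-2})$, the two sides of (13) are asymptotic to $10/(wh)$ and $12/(wh)$.
3. Take $d=g=s=1$ and $t=8$. Then $1-e^{-4/3}<0.737<0.740<7(e^{-4/3}-e^{-24/13})$.

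When $d=2$, the inner cores are separated.

Finally, allow failing repairs. In the GEM of Section 3 they all reduce to the empty core. Let $x$ be their mass, and let $H^\star\ge0$ be the maximum of $H_{2,k}$ on $\Delta(\mathcal M)$. The expected kernel value is at least $\max\{(1-x)^2e^{-H^\star},x^2\}$.

For $0<x\le\frac12$ and $\beta\le\frac14$, the full objective is at most
$$1-x+\beta H^\star-2\beta\log(1-x)<1+\beta H^\star.$$
For $x>\frac12$, it is at most $\frac12+\beta\log4<1$. Every maximizer therefore has $x=0$. ∎

## Appendix B Limitations and Future Work

**Limitations.** The results concern worst-case population optima over unrestricted policies. They do not analyze neural training or the clipping and auxiliary terms of QuotientPO, and they do not contradict its gains at $K=32$. The coverage constants may depend on the core size and the objective. Bonuses tuned to the instance or to one known budget fall outside Theorem 4.1. The objective in (2) establishes sharpness, but its direct estimator relies on rare collisions, and we make no claim about its sample efficiency.

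**Future work.** We determine the trade-off curve, with unrestricted group size, for $\frac12\le\alpha\le\frac34$. Its exact shape for $\frac34<\alpha<1$ remains open. We also do not know whether the global optima of a nonconcave invariant group objective can exceed the limit.
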